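\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\stsp}{\mathsf{stsp}}
\newcommand{\cond}{\mathcal{C}_{\mathrm{UL}}}
\newcommand{\size}[1]{[\![(#1)]\!]}
\newcommand{\T}{^{\mathrm{T}}}

\title[A short condition-based analysis of LASSO]{How can you certify feature selection?\\ A short condition-based analysis of LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bastounis, Cucker and Hansen showed that a single condition number decides whether the support of a LASSO minimiser can be computed from approximate data. Where it is finite, the support and an upper bound for the condition number can be computed efficiently. Near a point where it is infinite, every algorithm fails on some input. We give a short, self-contained proof of their theorem. It rests on one test: collect the features whose correlation with an approximate residual is nearly critical, and check that the fitted vector is far from the span of every proper subset of them. If the test succeeds, these features are the support for all nearby data. If it fails, a small explicit perturbation changes the support. No exact minimiser is computed. The proof also removes a logarithmic factor from the cost, and shows that algorithms which always halt fail on rational inputs.
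\end{abstract}

\maketitle

\section{Introduction}

The LASSO \cite{Tib96} selects features by reporting which coordinates of a minimiser are non-zero. This output is discrete, while the data are usually known only approximately. An algorithm that is to be trusted must therefore recognise when it has read enough digits for the answer to be settled.

\begin{definition}
Fix a rational $\lambda>0$. For an \emph{input} $\iota=(y,A)\in\R^m\times\R^{m\times N}$ put
\[
F_\iota(z):=\|Az-y\|_2^2+\lambda\|z\|_1,\qquad
\Sol(\iota):=\operatorname*{argmin}_{z\in\R^N}F_\iota(z).
\]
The \emph{unconstrained LASSO feature selection problem} asks for an element of
$\Xi(\iota):=\{\supp(x)\mid x\in\Sol(\iota)\}$.
\end{definition}

Bastounis, Cucker and Hansen \cite{BCH} determined when this problem can be solved from inexact input. We recover their theorem by answering the following question.

\begin{quote}
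\emph{Is there a simple test on an approximate minimiser that either certifies the support for all nearby inputs, or shows that some nearby input has a different support?}
\end{quote}

\subsection{Condition and certification}
The proof in \cite{BCH} computes an exact minimiser for each approximation of the input. It attaches three quantities to this minimiser: the slack in the optimality conditions, the least eigenvalue of a Gram matrix, and the least non-zero coefficient. It then compares them with the condition number, using a uniqueness theorem and a perturbation analysis of the inverse Gram matrix.

We follow the fitted vector $Ax$ instead of the minimiser $x$. The fitted vector is stable at every input, well-posed or not, as one sees by comparing objective values. It identifies features that can be discarded. Each remaining feature must be selected if the other remaining ones cannot come close to reproducing the fitted vector. This gives the test of Proposition~\ref{prop:test}, whose proof uses no uniqueness statement, eigenvalue or matrix inverse. For the impossibility result we rescale one column at a time, which replaces the study of extreme points and minimal supports in \cite{BCH}.

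\section{Main Result}

The condition number $\cond$ is the reciprocal of the distance to a change of support (Section~\ref{sec:cond}). As in \cite{BCH}, the size of an input is measured by
\[
\size{b,U}_{\max}:=\max\Big\{1,\|b\|_\infty,\max_{i,j}|U_{ij}|\Big\}
\;\le\;
\size{b,U}_{\mathrm S}:=\max\Big\{1,\|b\|_1,\sum_{i,j}|U_{ij}|\Big\}.
\]
We assume $m\le N$, as the proofs in \cite{BCH} do. Remark~\ref{rem:tall} treats $m>N$.

\begin{theorem}[{cf.\ \cite[Theorem 2.1]{BCH}}]\label{thm:main}
For an input $(b,U)$ let
\[
L:=\log_2\max\big\{\lambda+\lambda^{-1},\,N,\,\size{b,U}_{\max},\,\cond(b,U)\big\}.
\]
\begin{enumerate}
\item There is an algorithm that reads variable-precision approximations of $(b,U)$ and behaves as follows. If $\cond(b,U)<\infty$, it returns an element of $\Xi(b,U)$ at cost $\Oh(N^3L)$, reading $\Oh(L)$ digits of each entry. If $\cond(b,U)=\infty$, it does not halt.
\item Whenever it halts, the same algorithm returns a number $\eta$ with $\cond(b,U)\le\eta\le 2^{\Oh(L)}$.
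\item Let $\Omega$ be an open set of inputs containing a point $(b,U)$ with $\cond(b,U)=\infty$. No algorithm computes an element of $\Xi(y,A)$ from approximations for all $(y,A)\in\Omega$. For every randomised algorithm that halts with probability one and every $p<1/2$, there is a representation of some $(y,A)\in\Omega$ on which the output lies outside $\Xi(y,A)$ with probability at least $p$.

The failure point can be taken rational, unless the failure consists in not halting on $(b,U)$ itself. In particular, it can be taken computable if $(b,U)$ is computable.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{remark}[The bounds of \cite{BCH}]
The bound on digits in \cite{BCH} is ours with the larger quantity $\size{b,U}_{\mathrm S}$ in place of $\size{b,U}_{\max}$. The cost bound there is $\Oh(N^3L_0^2)$ for fixed $\lambda$, where $L_0=\log_2(N^2\size{b,U}_{\max}^2\cond(b,U))$ is understood to be at least $1$. By \eqref{eq:lower} below, each of $N$, $\size{b,U}_{\max}$ and $\cond(b,U)$ is at most $(1+\sqrt\lambda)2^{L_0}$. So $L=\Oh(L_0)$ for fixed $\lambda$, and our cost is $\Oh(N^3L_0)$.
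\end{remark}

\begin{remark}[The range of $p$]
Part (3) says that no success probability greater than $1/2$ can be guaranteed. This is what the abstract of \cite{BCH} announces and what the proof there gives. The printed theorem instead has \emph{failure} probability at least $p$ for every $p>1/2$, which is a misprint. Indeed, for $m=N=1$ the input $(\lambda/2,1)$ has infinite condition number, yet a fair coin choosing between $\varnothing$ and $\{1\}$ never fails with probability above $1/2$.
\end{remark}

\subsection{Connection to previous work}
The only earlier proof of the theorem that we know is the original one; the sequel \cite{BCH2} quotes the result. Our argument draws on the following sources.

\smallskip\noindent\emph{Condition in optimisation:}
Measuring cost by the distance to ill-posedness follows Renegar \cite{Ren}; see also \cite{BC}. From \cite{BCH} we keep the plan of raising the precision until a test succeeds. Our two perturbations, stretching a column and moving $y$ with the residual held fixed, adapt those in \cite[Proposition 7.3(1),(3)]{BCH}. There the second one deletes a single coordinate. We apply it in an arbitrary direction, so that it also covers nearly dependent columns and multiple minimisers.

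\smallskip\noindent\emph{Safe screening and stability of the support:}
Discarding features by means of an approximate residual is the safe screening of El Ghaoui, Viallon and Rabbani \cite{EVR}. The version closest to ours is that of Fercoq, Gramfort and Salmon \cite{FGS}. Guyard, Herzet and Elvira \cite{GHE} also certify non-zero coefficients, for the non-negative elastic net, by a test that relies on the ridge term. For local constancy of the support under non-degeneracy see \cite{BBH}, and for a stability certificate under replacement of samples see \cite{GC}.

\smallskip\noindent\emph{Generalised hardness of approximation:}
Part (3) ends with the usual argument that an algorithm cannot separate inputs whose first approximations agree. In \cite{BCH} this step is quoted from \cite{BHV}; we give it in full. The device of shrinking unused columns also comes from these two papers.

\smallskip\noindent\emph{Algorithms for quadratic programming:}
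Like \cite{BCH}, we obtain the factor $N^3$ from an interior-point method with Karmarkar's rank-one updates \cite{Kar,MA,GL}. We need only an approximately optimal objective value, so the bit length of the quadratic program does not enter the cost.

\section{Preliminaries on the computational model}\label{sec:model}

Write $\|\iota\|_{\max}$ for the largest absolute value of an entry of $\iota$, and $d(\iota,\iota'):=\|\iota-\iota'\|_{\max}$. A \emph{representation} of $\iota$ is a sequence of rational inputs $(\iota_n)_{n\ge1}$ with $d(\iota_n,\iota)\le2^{-n}$. An algorithm knows $\lambda$, may request any term $\iota_n$, and must be correct for every representation. Costs are those of \cite[\S4]{BCH}. An arithmetic operation or comparison has unit cost, and reading $\iota_n$ costs $\Oh(mN(n+\log_2(1+\|\iota\|_{\max})))$. Our algorithm uses only rational arithmetic, so it also runs on a Turing machine.

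Part (3) uses only two properties of a possibly randomised algorithm.
\begin{description}
\item[(A1)] A run that halts reads finitely many terms.
\item[(A2)] The probability of halting with a given output, having read no term beyond $\iota_\ell$, depends only on $\iota_1,\dots,\iota_\ell$.
\end{description}
They hold for Turing and Blum--Shub--Smale machines. They also hold for the general and randomised general algorithms of \cite[\S9]{BCH}, by the consistency axioms in their definitions.

\section{Standard facts about the unconstrained LASSO}

Let $A_i$ be the $i$th column of $A$, and call $y-Ax$ the \emph{residual} of $x$. We use three familiar facts; see for example \cite{Tib13}.
\begin{description}
\item[(UL1)] Minimisers exist, as $F_\iota$ is continuous and coercive. Comparison with $0$ shows that a minimiser $x$ with residual $r$ has $\|r\|_2\le\|y\|_2$ and $\lambda\|x\|_1\le\|y\|_2^2$.
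\item[(UL2)] (The KKT conditions.) We have $x\in\Sol(r+Ax,A)$ if and only if
\[
|2A_i\T r|\le\lambda\quad\text{and}\quad(2A_i\T r)\,x_i=\lambda|x_i|\qquad\text{for all }i.
\]
\item[(UL3)] If $x\in\Sol(\iota)$ has residual $r$, then expanding the square and using (UL2) gives, for all $z$,
\[
F_\iota(z)-F_\iota(x)=\|Az-Ax\|_2^2+\big(\lambda\|z\|_1-2r\T Az\big)\ge\|Az-Ax\|_2^2.
\]
In particular, all minimisers have the same residual.
\end{description}

\section{Conditioning of unconstrained LASSO}\label{sec:cond}

\begin{definition}[{\cite[\S6]{BCH}}]
The \emph{stability support} $\stsp(\iota)$ is the infimum of $d(\iota,\iota')$ over those $\iota'$ for which some $x\in\Sol(\iota)$ and some $x'\in\Sol(\iota')$ have different supports. The \emph{condition number} is $\cond(\iota):=1/\stsp(\iota)$, with $1/0=\infty$.
\end{definition}

Equivalently, $\stsp(\iota)$ is the radius of the largest open ball about $\iota$ on which all minimisers of all inputs share one support. Hence
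\begin{equation}\label{eq:lip}
\stsp(\iota)\le\stsp(\iota')+d(\iota,\iota').
\end{equation}
The inputs $(0,0)$ and $(\sqrt\lambda\,e_1,\sqrt\lambda\,e_1e_1\T)$ have minimisers $0$ and $e_1/2$, so this ball cannot contain both. Hence
\begin{equation}\label{eq:lower}
1/\cond(b,U)=\stsp(b,U)\le(1+\sqrt\lambda)\size{b,U}_{\max}.
\end{equation}

\section{A test for the condition number}

Call $K$ a \emph{size bound} for $\iota$ if $K\ge\max\{12,\lambda,\lambda^{-1},N(1+\|\iota\|_{\max})\}$. If $(y',A')$ is within distance $1$ of $\iota$ and has a minimiser $x'$ with residual $r'$, then by (UL1)
\begin{equation}\label{eq:size}
\|y'\|_2,\ \|A'_i\|_2,\ \|r'\|_2\le K,\qquad\|x'\|_1\le K^3.
\end{equation}
Parts (1) and (2) of the theorem come from the following dichotomy. We have not optimised the powers of $K$.

\begin{proposition}\label{prop:test}
Let $K$ be a size bound for $\iota=(y,A)$, let $0<t\le1/4$, and let $z\in\R^N$ satisfy
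\begin{equation}\label{eq:approx}
F_\iota(z)\le\min F_\iota+t^2K^{-6}.
\end{equation}
Put $S:=\{i : |2A_i\T(y-Az)|>(1-t)\lambda\}$, and consider the condition
\begin{equation}\label{eq:test}
\|Az-Aw\|_2>t\quad\text{for every $w\in\R^N$ with }\supp(w)\subsetneq S.\tag{T}
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:test} holds, then $\Xi(\iota')=\{S\}$ whenever $d(\iota,\iota')\le t^2K^{-12}$.
\item[(b)] If \eqref{eq:test} fails, then $\stsp(\iota)\le4Kt$.
\end{enumerate}
\end{proposition}

Part (3) comes from a statement about a single feature.

\begin{proposition}\label{prop:split}
Let $V$ be an open set containing an input with infinite condition number. Then there are an index $j$ and rational inputs $\iota^+,\iota^-\in V$ such that $j$ belongs to every set in $\Xi(\iota^+)$ and to no set in $\Xi(\iota^-)$.
\end{proposition}

\section{Proofs of the stated results}

\subsection{Proof of Proposition~\ref{prop:test}}\label{sec:prooftest}
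Fix $x\in\Sol(\iota)$, with residual $r$. By (UL3) and \eqref{eq:approx}, $\|Ax-Az\|_2\le tK^{-3}$. Let $\iota'=(y',A')$ satisfy $d(\iota,\iota')\le t^2K^{-12}$, and let $x'\in\Sol(\iota')$ have residual $r'$. We claim that, whether or not \eqref{eq:test} holds,
\begin{equation}\label{eq:claim}
\|Ax'-Az\|_2\le2tK^{-3}\qquad\text{and}\qquad\supp(x')\subseteq S.
\end{equation}

The vectors $y'-y$ and $A_i'-A_i$ have Euclidean norm at most $t^2K^{-11}$. Let $v\in\{x,x'\}$. By \eqref{eq:size}, the vectors $y-Av$ and $y'-A'v$ are within $\rho:=2t^2K^{-8}$ of each other, and one of them has norm at most $K$. So $|F_\iota(v)-F_{\iota'}(v)|\le\rho(2K+\rho)\le3K\rho$. Since $F_{\iota'}(x')\le F_{\iota'}(x)$, (UL3) gives
\[
\|Ax'-Ax\|_2^2\le F_\iota(x')-F_\iota(x)\le6K\rho\le t^2K^{-6}.
\]
This proves the first half of \eqref{eq:claim}. It follows that $\|r'-(y-Az)\|_2\le\rho+2tK^{-3}\le3tK^{-3}$. For $i\notin S$ we therefore have
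\[
|2(A_i')\T r'|\le|2A_i\T(y-Az)|+2K\cdot3tK^{-3}+2t^2K^{-11}\cdot K\le(1-t)\lambda+8tK^{-2}<\lambda,
\]
because $8K^{-2}<K^{-1}\le\lambda$. By (UL2), $x_i'=0$, and the claim is proved.

\smallskip\noindent\textbf{Proof of part (a):}
By \eqref{eq:claim}, if $\supp(x')\ne S$ then $w=x'$ violates \eqref{eq:test}.

\smallskip\noindent\textbf{Proof of part (b):}
The claim with $\iota'=\iota$ gives $\supp(x)\subseteq S$. We change the support while keeping the residual $r$ fixed.

Suppose first that $x_j=0$ for some $j\in S$. Then $\lambda\ge|2A_j\T r|>(1-t)\lambda-2tK^{-2}\ge(1-2t)\lambda$, so $c:=\lambda/|2A_j\T r|$ lies in $[1,1+4t]$. Let $\hat A$ be $A$ with its $j$th column multiplied by $c$, and let $\hat x:=x+\theta e_j$, where $\theta\neq0$ has the sign of $A_j\T r$. By (UL2), $\hat x$ is a minimiser for $(r+\hat A\hat x,\hat A)=(y+\theta cA_j,\hat A)$. For small $|\theta|$ this input is within $4Kt$ of $\iota$, and $\supp(\hat x)\ne\supp(x)$.

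Suppose now that $\supp(x)=S$. Take $w$ violating \eqref{eq:test}, so that $\|Aw-Ax\|_2\le2t$. Move along the segment from $x$ to $w$, and let $\hat x$ be the first point at which a coordinate in $S$ vanishes. Each $\hat x_i$ is zero or has the sign of $x_i$. By (UL2), $\hat x$ is a minimiser for $(r+A\hat x,A)=(y+A(\hat x-x),A)$. This input is within $2t$ of $\iota$, and $\supp(\hat x)\ne\supp(x)$. \qed

\subsection{Proof of Proposition~\ref{prop:split}}
By the definition of $\stsp$, there is an index $j$ such that some input in $V$ has a minimiser with $x_j\ne0$ and some input in $V$ has a minimiser with $x_j=0$. Let $P$ be the set of all inputs having a minimiser with $x_j=0$. Let $Q$ be the set of all inputs having a minimiser whose residual satisfies $|2A_j\T r|=\lambda$. Both sets are closed, since minimisers are locally bounded by (UL1) and the conditions (UL2) pass to limits. Outside $P$ every support contains $j$, and outside $Q$ none does. Rational inputs are dense, so it suffices to show that the open sets $V\setminus P$ and $V\setminus Q$ are non-empty. Write $A^{(c)}$ for $A$ with its $j$th column multiplied by $c$.

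Let $(y,A)\in V$ have a minimiser $x$ with $x_j\ne0$, and let $c>1$. Dividing $x_j$ by $c$ shows that $(y,A^{(c)})$ has a strictly smaller optimal value than $(y,A)$. The two objectives agree on vectors with $j$th coordinate zero. Hence $(y,A^{(c)})\notin P$.

Let $(y,A)\in V$ have a minimiser $x$ with $x_j=0$ and residual $r$, and let $0<c<1$. By (UL2), $x$ is also a minimiser for $(y,A^{(c)})$. By (UL3), all minimisers for this input have residual $r$. Since $|2cA_j\T r|<\lambda$, we get $(y,A^{(c)})\notin Q$.

In both cases the new input lies in $V$ when $c$ is close to $1$. \qed

\subsection{Two subroutines}\label{sec:sub}
In the setting of Proposition~\ref{prop:test}, we can find $z$ in $\Oh(N^3\log(K/t))$ operations and decide \eqref{eq:test} in $\Oh(N^3)$ more.

\smallskip\noindent\textbf{Finding $z$:}
For $(u,u')\in[-1,1]^{2N}$ put $z:=K^3(u-u')$ and
\[
f(u,u'):=\|Az-y\|_2^2+\lambda K^3\sum_i\big((1+u_i)+(1+u_i')\big)\ \ge\ F_\iota(z).
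\]
By \eqref{eq:size} we may choose $K^3(1+u_i)$ and $K^3(1+u'_i)$ to be the positive and negative parts of $x_i$, for a minimiser $x$. So $\min f=\min F_\iota$. The function $f$ is a convex quadratic with $\|\nabla f(0)\|_1\le2N(2K^5+K^4)\le K^7$. The standard interior-point bound, Lemma~\ref{lem:qp} with $\varepsilon=t^2K^{-6}$, now gives \eqref{eq:approx} at the stated cost.

\smallskip\noindent\textbf{Deciding \eqref{eq:test}:}
If $S=\varnothing$, the condition holds. Otherwise let $A_S$ consist of the columns indexed by $S$, and let $G:=A_S\T A_S$. Recall from \S\ref{sec:prooftest} that a minimiser $x$ has $\supp(x)\subseteq S$ and $\|Ax-Az\|_2\le t$. If $G$ is singular, then $Ax=Aw$ for some $w$ with $\supp(w)\subsetneq S$, so \eqref{eq:test} fails. If $G$ is invertible, put $\beta:=G^{-1}A_S\T Az$. For $w$ supported in $S$,
\[
\|Az-Aw\|_2^2=\|Az-A_S\beta\|_2^2+(w_S-\beta)\T G(w_S-\beta).
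\]
By Cauchy--Schwarz, the minimum of the last term subject to $w_i=0$ is $\beta_i^2/(G^{-1})_{ii}$; this is the usual formula for deleting a variable in least squares. So \eqref{eq:test} holds exactly when
$\|Az-A_S\beta\|_2^2+\beta_i^2/(G^{-1})_{ii}>t^2$ for all $i\in S$, and one Gaussian elimination decides it.

\subsection{Proof of Theorem~\ref{thm:main}, parts (1) \& (2)}
Let $(\iota_n)$ be a representation of $(b,U)$. The algorithm is as follows.

\begin{quote}
\begin{enumerate}
\item[1.] Read $\iota_1$. Let $K$ be the least power of two with $K\ge\max\{12,\lambda,\lambda^{-1},N(2+\|\iota_1\|_{\max})\}$. Set $t:=1/K$.
\item[2.] Define $n$ by $2^{-n}=t^2K^{-12}/2$ and read $\iota_n$. Compute $z$ and $S$ as in Proposition~\ref{prop:test} for the input $\iota_n$.
\item[3.] If \eqref{eq:test} holds, return $S$ and $\eta:=2^n$. Otherwise replace $t$ by $t^2$ and go to step 2.
\end{enumerate}
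\end{quote}
Since $d(\iota_n,\iota_1)\le1$, the number $K$ is a size bound for every $\iota_n$.

\subsubsection{Correctness}
Suppose that the algorithm halts. Every input within $2^{-n}$ of $(b,U)$ is within $t^2K^{-12}$ of $\iota_n$. By Proposition~\ref{prop:test}(a), $\Xi(b,U)=\{S\}$ and $\stsp(b,U)\ge2^{-n}$, that is, $\cond(b,U)\le\eta$. In particular, the algorithm cannot halt if $\cond(b,U)=\infty$.

\subsubsection{Precision and cost}
Suppose that $\cond(b,U)<\infty$. If the test fails for some $t$, then \eqref{eq:lip} and Proposition~\ref{prop:test}(b) give
\[
1/\cond(b,U)\le4Kt+2^{-n}\le5Kt.
\]
So the algorithm halts, and in its last round $1/t\le\max\{K,(5K\cond(b,U))^2\}$. As $\log K=\Oh(L)$, both $\log(1/t)$ and $n$ are $\Oh(L)$. This bounds the number of digits and $\eta$. By \S\ref{sec:sub} and $K\le1/t$, a round costs $\Oh(N^3\log(1/t))$, including the reading of $\iota_n$; the bound for the first round also covers step 1. Since $\log(1/t)$ doubles from round to round, the total cost is $\Oh(N^3L)$. \qed

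\begin{remark}[More rows than columns]\label{rem:tall}
For $m>N$ the same proof works with $m$ in place of $N$ in $K$, in $L$ and in the cost. The cost must then involve $m$, as the input has $mN$ matrix entries. The bound on digits in \cite{BCH} remains valid as stated, because
\[
m\delta^2\le3\size{b,U}_{\mathrm S}^2+\lambda\qquad\text{for }\delta:=\min\{1,\stsp(b,U)/2\}.
\]
Indeed, otherwise $(U_j+c\mathbf 1)\T(b+\delta\mathbf 1)$ exceeds $\lambda$ at $c=\delta$ and is negative at $c=-\delta$, for every $j$. Shifting the columns by at most $\delta$, we could make all these products exceed $\lambda$, or make them all vanish. By (UL2), $0$ is a minimiser in the second case and not in the first, contradicting $\delta<\stsp(b,U)$. Part (3) does not use $m\le N$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}, part (3)}
Represent $(b,U)$ by rounding its entries to nearest multiples of $2^{-n}$, so that $d(\iota_n,(b,U))\le2^{-n-1}$. Consider a randomised algorithm that halts with probability one on this representation, and let $p<1/2$. By (A1) there is an $\ell$ such that, with probability at least $2p$, it halts having read no term beyond $\iota_\ell$.

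Apply Proposition~\ref{prop:split} to $V:=\{\iota\in\Omega\mid d(\iota,(b,U))<2^{-\ell-1}\}$ to obtain $j$, $\iota^+$ and $\iota^-$. Represent each of $\iota^\pm$ by $\iota_1,\dots,\iota_\ell$ followed by its own roundings. This is allowed because $2^{-n-1}+2^{-\ell-1}\le2^{-n}$ for $n\le\ell$. (The $n$th term has only $n$ binary places, as the oracles of \cite{BCH} require.)

Split the event above according to whether the output contains $j$. One of the two parts has probability at least $p$, and by (A2) it has the same probability on both new representations. An output containing $j$ is wrong for $\iota^-$, and any other output is wrong for $\iota^+$. So the algorithm fails with probability at least $p$ on a rational input in $\Omega$.

A deterministic algorithm that does not halt on $(\iota_n)$ fails at $(b,U)$. If it does halt, the case $p=1/4$ shows that it gives a wrong answer on a rational input in $\Omega$. \qed

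\section{Tools from interior-point methods}

The following bound is not new and is not specific to the LASSO. It plays the role that \cite{MA} plays, as a black box, in \cite{BCH}. The method is that of \cite{Kar,MA,GL}, and a version for the cube is given in \cite[Theorems 1--3]{WB}. We include a proof so that the dependence on $\varepsilon$ can be checked here.

\begin{lemma}\label{lem:qp}
Let $f$ be a convex quadratic on $\R^k$, given by its coefficients, and let $0<\varepsilon<1$. A point $u\in[-1,1]^k$ with $f(u)\le\min_{[-1,1]^k}f+\varepsilon$ can be computed with $\Oh(k^3\Lambda)$ arithmetic operations and comparisons, where $\Lambda:=\log_2(2k(1+\|\nabla f(0)\|_1)/\varepsilon)$.
\end{lemma}

\begin{proof}
Let $H$ be the Hessian of $f$. For $u\in(-1,1)^k$ and $\tau>0$ put
\[
g_i:=\frac1{1-u_i}-\frac1{1+u_i},\qquad
D:=\operatorname{diag}\Big(\frac1{(1-u_i)^2}+\frac1{(1+u_i)^2}\Big),\qquad
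v:=\tau\nabla f(u)+g.
\]
Then $D$ is the Jacobian of $g$, and $g_i^2\le D_{ii}$. We maintain the invariant $\|D^{-1/2}v\|_2\le0.01$, together with a positive diagonal matrix $E$ and the inverse of $H+E$. Start with $u=0$, $\tau=0.01/(1+\|\nabla f(0)\|_1)$ and $E=D/\tau$. Let $\gamma:=1/(200\lceil\sqrt k\rceil)$, and repeat the following step until $\tau\ge2k/\varepsilon$:
\begin{enumerate}
\item[(i)] multiply $\tau$ by $1+\gamma$;
\item[(ii)] reset $E_{ii}:=D_{ii}/\tau$ for each $i$ with $\tau E_{ii}/D_{ii}\notin[0.9,1.1]$;
\item[(iii)] add $\Delta:=-\tau^{-1}(H+E)^{-1}v$ to $u$.
\end{enumerate}

\emph{The invariant.} Item (i) replaces $v$ by $(1+\gamma)v-\gamma g$, after which $\|D^{-1/2}v\|_2\le0.018$. For $a:=D^{1/2}\Delta$ we get
\[
0.9\|a\|_2^2\le\tau\Delta\T(H+E)\Delta=-v\T\Delta\le0.018\|a\|_2,
\]
so $\|a\|_2\le0.02$. Since $|\Delta_i|\le|a_i|(1\pm u_i)$, the new point is in the open cube. Along the move, $D_{ii}$ changes by a factor between $(1+|a_i|)^{-2}\ge0.9$ and $(1-|a_i|)^{-2}\le1.1$. By the mean value theorem the new $v_i$ is $(\tilde D_{ii}-\tau E_{ii})\Delta_i$, where $\tilde D_{ii}$ is an intermediate value of $D_{ii}$. Its modulus is at most $0.2D_{ii}|\Delta_i|$. So the new value of $\|D^{-1/2}v\|_2$ is at most $0.2\cdot0.02/\sqrt{0.9}<0.01$.

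\emph{Accuracy.} The invariant gives $v_i=c_i\big(\frac1{1-u_i}+\frac1{1+u_i}\big)$ with $|c_i|\le1$. For every $w$ in the cube, convexity yields
\[
\tau\big(f(u)-f(w)\big)\le(v-g)\T(u-w)
=\sum_i\Big((1+c_i)\frac{u_i-w_i}{1+u_i}+(1-c_i)\frac{w_i-u_i}{1-u_i}\Big)\le2k.
\]
So the final $u$ is as required.

\emph{Cost.} There are $\Oh(\sqrt k\,\Lambda)$ steps. In each, the absolute changes of the numbers $\log(D_{ii}/\tau)$ sum to $\Oh(k\gamma+\|a\|_1)=\Oh(\sqrt k)$. An entry $E_{ii}$ is reset only when the $i$th of these numbers has moved by at least $\log1.1$ since $E_{ii}$ was last set. So there are $\Oh(k\Lambda)$ resets in all. Each reset updates $(H+E)^{-1}$ in $\Oh(k^2)$ operations by the Sherman--Morrison formula. The rest of a step costs $\Oh(k^2)$, and the initial inversion costs $\Oh(k^3)$.
\end{proof}

\end{document}
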